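\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Capacity of Token-Level Attribution for Multi-Mode LLM Watermarks Under Random Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A verifier with $K$ watermark keys, or modes, wants to know which mode, if any, generated each token of an edited document. For the Gumbel-max watermark, the benchmark for this task is an Oracle that is told the mode. We ask what is possible when the watermark is designed for the task as well.
For long spans of $L$ tokens, $K\approx e^{RL}$ modes with one text each, and independent random substitutions, the answer is an explicit function $C(\alpha,P)$ of the Type I error $\alpha$ and the power $P$.
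If $R<C(\alpha,P)$, a distortion-free Gumbel-max watermark approaches power $P$ on any language model with a known limiting pivot distribution. Its Type I error is at most $\alpha$ at every length, against every editor without access to the keys or the detector.
If $R>C(\alpha,P)$, power $P$ is impossible on models whose next-token distributions have independent random supports in a large vocabulary. This converse covers all token-by-token watermarks when those distributions are uniform on their supports, and all Gumbel-max watermarks with fresh seeds otherwise.
On these models, the optimal power strictly exceeds that of the Oracle below a critical value of $R$ and is zero above it. With four equally likely tokens per step, $10\%$ substitution and $\alpha=0.05$, the Oracle has power $18.5\%$, while power approaching $100\%$ is attainable with exponentially many modes.
\end{abstract}

\begin{IEEEkeywords}
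Large language models, watermarking, multi-mode attribution, capacity, strong converse.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{watermark} ties the tokens of a large language model (LLM) to pseudorandom values derived from a secret key \cite{kirchenbauer,aaronson,kuditipudi}. The Gumbel-max watermark \cite{aaronson} does this without changing the next-token prediction (NTP) distribution. Its evidence at a token is the pseudorandom value of that token, called the pivot \cite{li2025}.

Zhou, Zhao, Shen and Pu \cite{zhou} pose a finer problem than detection. A provider uses many keys, called modes, and a document mixes edited spans of several modes with unwatermarked text. Each token is to be labeled with the mode that generated it, under a bound on the per-token Type I error. They derive the optimal rule for a given prior over the modes and estimate this prior from neighboring pivots. The best case of their rule is an Oracle that knows the mode and thresholds its pivot. In their main experiment, even the Oracle has a power of only $44.6\%$ at level $0.05$.

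This leaves two questions. Is the Oracle a limit of token-level attribution, or only of one way of seeding the watermark? And what accuracy is possible for a given number of modes, span length and edit rate?

Several lines of work bear on these questions. Blanchet et al.\ \cite{blanchet} find sharp limits for localizing one fixed Gumbel-max watermark with coordinatewise pivot rules. For whole texts, the length needed for attribution is known when the decoder has the model \cite{forensics}. Message capacities are known for causal \cite{arcmark} and noncausal \cite{guo} watermarks, and a message can be embedded through the Gumbel-max seed \cite{certmark}. These capacities do not constrain the decisions at individual tokens. Pattern and coding constraints localize edits at the cost of biasing the model \cite{xie,deng}. Closest to our construction are cryptographic schemes in which each block carries a signature of the preceding block \cite{fairoze,lin}. The scheme of Lin, Shahabi and Song \cite{lin} even recovers the original text after a constant fraction of substitutions. None of these works determines the optimal token-level errors over watermark designs.

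In this paper, we determine them for random substitutions. The main contributions are as follows:
\begin{itemize}
\item We give an explicit attribution capacity $C(\alpha,P)$. It is the information in an edited pivot minus the cost of exceeding the Oracle.
\item We attain every rate $(\log K)/L<C(\alpha,P)$, for long spans with unknown boundaries, on any generator with a known limiting pivot distribution. The sampler is still Gumbel-max, and each key generates one text. The Type I guarantee is nonasymptotic and holds under arbitrary edits made without access to the keys or the detector.
\item We prove a matching strong converse on generators with random supports in a large vocabulary. For flat NTP distributions it covers every token-by-token watermark, even a distorting one. For other NTP distributions it covers Gumbel-max with any fresh seeding.
\item On those generators, the Oracle is thus a floor. Whenever the rate is below the threshold for identifying the mode, the Oracle can be strictly beaten.
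\end{itemize}

Several of our tools are classical. Sending a binned description of one block in the next is the method of causal state communication \cite{ckm}, which rests on Wyner--Ziv coding \cite{wz}. Distributed source coding has also been used to authenticate images \cite{girod}. We select descriptions with the likelihood encoder \cite{song}. The converse uses leave-one-out posteriors, as in the area theorem \cite{area}, and a change of measure in the spirit of \cite{tyagi}.

Section~\ref{sec:prelim} recalls the Gumbel-max watermark, and Section~\ref{sec:form} states the problem. Section~\ref{sec:cap} presents the capacity, and Section~\ref{sec:scheme} builds a watermark that attains it. Section~\ref{sec:num} evaluates the formula, and Section~\ref{sec:conc} concludes.

\emph{Notation:} Logarithms are natural, $z_+=\max\{z,0\}$, and $\I\{\cdot\}$ is the indicator. The vocabulary $\mathcal V$ has $V$ tokens. For a substitution rate $\eps$, we write $[z]_\eps=(1-\eps)z+\eps$. The binary entropy is $\mathsf H(\cdot)$.

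\section{Preliminaries: Pivots and Their Information}
\label{sec:prelim}

\subsection{Gumbel-Max Watermarking and the Oracle}

Given an NTP distribution $\mathbf p_i$ and a keyed vector $(U_{i,w})_{w\in\mathcal V}$, the Gumbel-max sampler outputs
\begin{equation}
\label{eq:gumbel}
X_i=\arg\max_{w:\,p_{i,w}>0}\frac{\log U_{i,w}}{p_{i,w}},
\end{equation}
and the pivot is $r_i=U_{i,X_i}$. We use the usual idealization of the keyed function.

\begin{assumption}
\label{ass:prf}
Keyed values at distinct inputs, or under distinct keys, are independent and uniformly distributed.
\end{assumption}

If the vector has not been used before, then $X_i\sim\mathbf p_i$ and $\Pr(r_i\le x\mid\mathbf p_i)=\sum_wp_{i,w}x^{1/p_{i,w}}$ \cite{li2025}. By a generator we mean a language model together with a possibly random prompt.

\begin{assumption}
\label{ass:F}
When the generator is sampled by \eqref{eq:gumbel} with fresh vectors, the empirical distribution function of $b$ consecutive pivots tends to a function $F$ in sup norm, in probability as $b\to\infty$, uniformly in the starting position. The density $f$ of $F$ is continuous and strictly increasing on $[0,1]$.
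\end{assumption}

This holds, for example, if the pivots are stationary and ergodic and the NTP distributions are not almost surely point masses. Then $F$ is the alternative distribution of \cite{zhou}. The Oracle accepts a token when its pivot exceeds $1-\alpha$, so its power is
\begin{equation}
T(\alpha)=1-F(1-\alpha).
\end{equation}
A dual description of this curve is $h(a)=\int_0^1(f(x)-a)_+\,dx$. Indeed,
\begin{equation}
\label{eq:dual}
T(s)=\int_{1-s}^1f=\min_{a\ge0}\{h(a)+as\},
\end{equation}
with the minimum at $a=f(1-s)$.

\subsection{Information of a Likelihood Ratio}

For a bounded random variable $Z\ge0$ with mean one, let
\[
h_Z(a)=\E(Z-a)_+,\qquad\Psi_\eps(Z)=\E\bigl[[Z]_\eps\log[Z]_\eps\bigr].
\]
We regard a function on $[0,1]$ or on $\mathcal V$ as a random variable under the uniform distribution, so that $h=h_f$. With $f_\eps=[f]_\eps$, the information in a pivot after substitution at rate $\eps$ is
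\begin{equation}
I_\eps=\Psi_\eps(f)=\int_0^1f_\eps\log f_\eps .
\end{equation}
The next lemma is a standard representation of divergences \cite{liese}.

\begin{lemma}
\label{lem:rep}
We have $0\le h_Z(a)-(1-a)_+\le\min\{a,1\}$, and for $0\le\eps<1$,
\begin{equation}
\label{eq:rep}
\Psi_\eps(Z)=\int_0^\infty\bigl[h_Z(a)-(1-a)_+\bigr]\frac{(1-\eps)^2}{[a]_\eps}\,da .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The bracket equals $\E(a-Z)_+$ for $a\le1$ and $\E(Z-a)_+$ for $a>1$. Expand $z\mapsto[z]_\eps\log[z]_\eps$ at $z=1$ with integral remainder, and take expectations. Its second derivative is $(1-\eps)^2/[z]_\eps$.
\end{IEEEproof}

Thus $\Psi_0-\Psi_\eps$ has the same representation with the positive weight
\begin{equation}
\label{eq:beta}
\beta_\eps(a)=\frac1a-\frac{(1-\eps)^2}{[a]_\eps}=\frac{\eps\,(1+(1-\eps)a)}{a\,[a]_\eps}.
\end{equation}
From here on, $0<\eps<1$ is fixed.

\section{Problem Formulation}
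\label{sec:form}

\subsection{Claims and Type I Error}

Each mode $j=1,\dots,K$ has its own key and generates one text $X^j$ of $M$ tokens. A user with several requests receives one key per request, and $K$ counts the keys. The detector sees the keys and a document $Y=(Y_1,\dots,Y_n)$. It does not see the prompts, the NTP distributions or the span boundaries.

At position $t$, the detector outputs either $\delta_t=0$ or a \emph{claim} $\delta_t=(j,i)$, which asserts that $Y_t=X^j_i$. A false claim covers both a false detection and a misattribution.

\begin{definition}
\label{def:valid}
A watermark and detector are \emph{valid at level $\alpha$} if, for every $t$,
\[
\Pr(\delta_t\text{ is a false claim}\mid X^1,\dots,X^K,Y)\le\alpha .
\]
This must hold for every language model, with the texts generated one after another from prompts that may depend on earlier texts. It must also hold for every editor that computes $Y$ from the texts, their NTP distributions and its own randomness.
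\end{definition}

Such an editor may substitute, insert, delete and reorder tokens at will.

\subsection{Mixed Documents and Power}

\begin{definition}
\label{def:mixed}
A \emph{mixed document} is a concatenation, in a fixed layout, of spans and of unwatermarked text that is independent of the keys and texts. Each span consists of at least $L$ consecutive tokens of the text of a different mode, and the texts come from independent runs of the generator. Each token $X_i$ of a span is independently \emph{replaced} with probability $\eps$ and is otherwise \emph{kept}. Its replacement is drawn from any distribution that depends only on $X_{<i}$ and $\mathbf p_i$.
\end{definition}

This includes uniform replacements, as in the experiments of \cite{zhou}, and fresh draws from $\mathbf p_i$, as in \cite{blanchet}. The \emph{power} on a span is the probability that a kept token receives its true source $(j,i)$, averaged over the positions of the span. Every kept token counts, whereas \cite{zhou} counts only those whose hash context also survives.

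We study the regime
\begin{equation}
\label{eq:regime}
L\to\infty,\quad\frac{\log K}{L}\to R\ge0,\quad M\ge L,\quad\log M=o(L).
\end{equation}
The rate $R$ measures the competition among modes. It is unchanged if each user makes $e^{o(L)}$ requests.

\section{The Attribution Capacity}
\label{sec:cap}

\subsection{Achievability and Converse}

For $0<\alpha<1$ and $0<P\le1$, define
\begin{equation}
\label{eq:C}
\begin{aligned}
C(\alpha,P)&=I_\eps-\Gamma(\alpha,P),\\
\Gamma(\alpha,P)&=\int_0^\infty\bigl(P-a\alpha-h(a)\bigr)_+\,\beta_\eps(a)\,da .
\end{aligned}
\end{equation}
The positive part is at most $\min\{a,1\}$ and vanishes for $a\ge1/\alpha$, so $C$ is finite and continuous. By \eqref{eq:dual}, $\Gamma(\alpha,P)=0$ exactly when $P\le T(\alpha)$. Hence $\Gamma$ is the cost of exceeding the Oracle.

\begin{theorem}
\label{thm:ach}
Under Assumptions~\ref{ass:prf} and~\ref{ass:F} and in the regime \eqref{eq:regime}, let $R<C(\alpha,P)$ and $\eta>0$. There are a watermark that samples by \eqref{eq:gumbel} and a detector such that:
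\begin{enumerate}
\item[(i)] the texts have exactly their unwatermarked joint distribution;
\item[(ii)] the pair is valid at level $\alpha$ for every $L$;
\item[(iii)] for all large $L$, the power is at least $P-\eta$ on every span of every mixed document.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:scheme} and Appendices~\ref{app:valid} and~\ref{app:power}.
\end{IEEEproof}

For the converse we use \emph{random-support generators}, which extend an example in \cite{arcmark}. At each position, independently, a positive probability vector $(\theta_1,\dots,\theta_d)$ is drawn from a fixed law with $d\le D$ and $\Pr(d>1)>0$. It is placed on $d$ distinct, uniformly random tokens. Assumption~\ref{ass:F} then holds with
\begin{equation}
\label{eq:rs}
f(x)=\E\sum_{l=1}^dx^{1/\theta_l-1}\le D,
\end{equation}
whatever the value of $V$. The generator is \emph{flat} if $\theta_l=1/d$ for all $l$. In that case $F(x)=\E[x^d]$.

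Let $\Theta$ denote all the key material, which may have any distribution independent of the NTP distributions. A \emph{token-by-token watermark} chooses $X_t$ in the support of $\mathbf p_t$, using $\Theta$, the mode, $\mathbf p_1,\dots,\mathbf p_t$ and private randomness. It is of \emph{Gumbel-max type} if it applies \eqref{eq:gumbel} to a vector that is computed without $\mathbf p_t$ and whose marginal distribution is uniform on $[0,1]^V$. This covers every seeding rule that never reuses a vector.

The converse allows the detector an easier task. The document is the first $L$ tokens of the text of a uniformly random mode $J$, with uniform replacements. Only mode labels $\delta_t\in\{0,\dots,K\}$ are required, and they are judged by
\begin{equation}
\label{eq:alphaL}
\begin{aligned}
\alpha_L&=\frac1L\sum_{t=1}^L\Pr(\delta_t=J\mid t\text{ replaced}),\\
P_L&=\frac1L\sum_{t=1}^L\Pr(\delta_t=J\mid t\text{ kept}).
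\end{aligned}
\end{equation}

\begin{theorem}
\label{thm:conv}
Fix the law of $(\theta_1,\dots,\theta_d)$, and consider either
\begin{enumerate}
\item[(a)] all token-by-token watermarks, if the generator is flat; or
\item[(b)] all watermarks of Gumbel-max type.
\end{enumerate}
If $R\ge0$ and $R>C(\alpha,P)$, there are $\eta>0$ and $V_0$ such that the following holds for each $V\ge V_0$. Every sequence of watermarks and detectors with $(\log K)/L\to R$ and $\alpha_L\le\alpha+\eta$ has $P_L\le P-\eta$ for all large $L$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

Theorem~\ref{thm:conv} applies to the detectors of Section~\ref{sec:form}. Turn the claim $(j,t)$ at position $t$ into the label $j$, and every other output into $0$. Then $P_L$ is the power averaged over $J$. Validity gives $\alpha_L\le\alpha+1/V$, because a uniform replacement equals the original token with probability $1/V$. The two theorems therefore match.

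\subsection{The Oracle Is a Floor}

\begin{corollary}
\label{cor:floor}
In either case of Theorem~\ref{thm:conv}, let $L\to\infty$ and then $V\to\infty$. For $R>I_\eps$, the optimal power at level $\alpha$ is zero. For $R<I_\eps$, it is
\[
P^\star(R)=\max\{P\le1:\Gamma(\alpha,P)\le I_\eps-R\}>T(\alpha),
\]
and $P^\star(R)\downarrow T(\alpha)$ as $R\uparrow I_\eps$.
\end{corollary}
\begin{IEEEproof}
We have $T(\alpha)<1$. The function $\Gamma(\alpha,\cdot)$ is continuous, zero up to $T(\alpha)$, and strictly increasing afterwards. Apply Theorems~\ref{thm:ach} and~\ref{thm:conv}.
\end{IEEEproof}

The Oracle thus gives the optimal power only in the limit at which the modes become indistinguishable. Any rate left over can be exchanged for accuracy at single tokens. At full power, the exchange has an elementary form.

\begin{corollary}
\label{cor:full}
If $\alpha\le1/f(1)$ and $\eps'=\eps(1-\alpha)$, then
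\begin{equation}
\label{eq:full}
C(\alpha,1)=I_0-\mathsf H(\eps')-\eps'\log\frac{1-\alpha}{\alpha}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let $Z=1/\alpha$ with probability $\alpha$, and $Z=0$ otherwise. Since $f\le1/\alpha$, we have $(f-a)_+\le f\cdot(1-a\alpha)_+$. Hence $h(a)\le(1-a\alpha)_+=h_Z(a)$, and Lemma~\ref{lem:rep} gives
\[
\Gamma(\alpha,1)=\Psi_0(Z)-\Psi_\eps(Z)-(I_0-I_\eps).
\]
Now substitute $\Psi_0(Z)=\log(1/\alpha)$ and
\[
\Psi_\eps(Z)=(1-\eps')\log\frac{1-\eps'}{\alpha}+\eps'\log\frac{\eps'}{1-\alpha}.\IEEEQEDhereeqn
\]
\end{IEEEproof}

For small $\alpha$, the condition $R<C(\alpha,1)$ is approximately
\[
R+\mathsf H(\eps)+\eps\log(1/\alpha)<I_0 .
\]
The three terms pay for naming the mode, locating the edits and rejecting each replaced token. The cost $\log(1/\alpha)$ is paid only at the edited positions.

\section{From the Capacity Formula to a Watermark}
\label{sec:scheme}

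The construction gives every token many candidate statistics, indexed by a \emph{description} $c$. After generating a block, the provider picks a description that favors the tokens it has just produced. A short hash of this description seeds the next block. In \cite{zhou}, the neighbors of a token only indicate which mode to test. Here they also indicate which statistic to test, and this is how the Oracle is exceeded.

\subsection{Marks}

Fix a design point $(\alpha_0,P_0)$ with $T(\alpha_0)<P_0<1$ and $R<C(\alpha_0,P_0)$, and a tolerance $\eta_0>0$. Let $g(a)=P_0-a\alpha_0$. The function $g-h$ is concave. It is negative at $0$ and for large $a$, and by \eqref{eq:dual} it is positive somewhere. So $\{g>h\}=(a_0,a_1)$ with $0<a_0<a_1<\infty$. Let
\[
\pi(r)=\min\Bigl\{1,\frac{(f(r)-a_0)_+}{a_1-a_0}\Bigr\}.
\]
The \emph{mark} of a pivot $r$ and an auxiliary value $\xi\in(0,1)$ is
\[
m(r,\xi)=\begin{cases}
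f(r),&f(r)\notin(a_0,a_1),\\
a_1,&f(r)\in(a_0,a_1),\ \xi\le\pi(r),\\
a_0,&f(r)\in(a_0,a_1),\ \xi>\pi(r).
\end{cases}
\]
Then $\int_0^1m(r,\xi)\,d\xi=f(r)$, and $m(r,\xi)\ge a_1$ exactly when $\xi\le\pi(r)$. Put $\rho(r,\xi)=m(r,\xi)/f(r)$, with $\rho=1$ whenever $f(r)\notin(a_0,a_1)$.

Let $\Lambda=m(r,\xi)$ for independent uniform $r$ and $\xi$, and define
\[
R_{\rm c}=\Psi_0(\Lambda)-I_0,\qquad R_{\rm d}=\Psi_\eps(\Lambda)-I_\eps .
\]

\begin{lemma}
\label{lem:marks}
We have $\int_0^1\pi=\alpha_0$, $\E[\Lambda\,\I\{\Lambda\ge a_1\}]=P_0$ and $R_{\rm c}-R_{\rm d}=\Gamma(\alpha_0,P_0)$.
\end{lemma}
\begin{IEEEproof}
For $a\notin(a_0,a_1)$, the function $(\,\cdot-a)_+$ is affine on $[a_0,a_1]$, so $h_\Lambda(a)=h(a)$. On $(a_0,a_1)$, the variable $\Lambda$ has no mass, so
\[
h_\Lambda(a)=\E[\Lambda\,\I\{\Lambda\ge a_1\}]-a\Pr(\Lambda\ge a_1).
\]
This affine function agrees with $g$ at both endpoints and hence equals $g$. This proves the first two identities and shows that $h_\Lambda-h=(g-h)_+$. Lemma~\ref{lem:rep} gives the third.
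\end{IEEEproof}

Write $\Gamma=\Gamma(\alpha_0,P_0)$ and $\gamma=(I_\eps-\Gamma-R)/6>0$. For a block length $b$, the numbers of seeds and of descriptions are
\begin{equation}
\label{eq:sizes}
N_{\rm s}=\lceil e^{b(\Gamma+4\gamma)}\rceil,\qquad N_{\rm c}=\lceil e^{b(R_{\rm c}+2\gamma)}\rceil .
\end{equation}

\subsection{The Watermark}

We suppress the mode index. The key supplies independent uniform values $U_{i,s,w}$ and $\xi_{i,c,w}$ in $(0,1)$, and $G_k(c)$ in $\mathbb Z_{N_{\rm s}}$. Here $i$ is the position in the text, $s\in\mathbb Z_{N_{\rm s}}$ is a seed, $c\le N_{\rm c}$ is a description, and $w$ is a token. Block $k$ consists of the positions $(k-1)b+1,\dots,kb$. Starting from $s_1=0$, the provider treats block $k$ as follows.
\begin{enumerate}
\item Sample each $X_i$ by \eqref{eq:gumbel} from the vector $(U_{i,s_k,w})_w$, and let $r_i=U_{i,s_k,X_i}$.
\item Using private coins, draw a description $c_k$ with probability proportional to
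\[
W_c=\prod_{i\in\text{block }k}\rho(r_i,\xi_{i,c,X_i}).
\]
\item Set $s_{k+1}=G_k(c_k)$.
\end{enumerate}

For $i$ in block $k$, let $\widehat U_{i,\sigma,w}=U_{i,s_k+\sigma,w}$. Thus $\sigma=0$ indexes the vector that is actually used.

\begin{lemma}
\label{lem:fresh}
The entries of $\widehat U$, over all modes, are independent uniform variables. They are independent of $\xi$, $G$, the coins and the generator's own randomness. The texts depend only on the vectors $\widehat U_{i,0,\cdot}$ and on the generator's randomness.
\end{lemma}
\begin{IEEEproof}
Condition on $\xi$, $G$, the coins and the generator's randomness, and go through the blocks in order of generation. The seed of a block is a function of the arrays of earlier blocks. Shifting the block's own array by this seed leaves it uniform and independent of those arrays. The last assertion is immediate from step 1.
\end{IEEEproof}

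\subsection{The Detector}

A candidate $(j,i)$ for position $t$ aligns position $u$ of text $j$ with the token $y_u=Y_{u+t-i}$. Using key $j$, define for each block $q$
\[
e_q(s)=\prod_{u\in\text{block }q}f_\eps(U_{u,s,y_u}),\qquad E_q=\frac1{N_{\rm s}}\sum_se_q(s).
\]
Set $E_q=0$ if the block does not fit inside both the text and the document. Let $k$ be the block containing $i$, and let $B=\lfloor L/b\rfloor-1$ and $\ell=\lceil\sqrt{L\log M}\,\rceil$. The candidate is \emph{active} if it passes a local and a global test:
\begin{align}
\prod_{q=k+2}^{k+\ell+1}E_q&\ge M^2,\label{eq:local}\\
\max_{\mathcal R}\prod_{q\in\mathcal R\setminus\{k,k+1\}}E_q&\ge KM^3.\label{eq:global}
\end{align}
Here $\mathcal R$ ranges over the runs of $B$ consecutive blocks that contain $k$. Neither test uses block $k$ or $k+1$.

The detector \emph{selects} the active candidate with the largest $i$, breaking ties by the smallest $j$. It then takes three steps.
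\begin{enumerate}
\item[D1.] For $q=k,k+1$, let $\hat s_q$ be the smallest seed with $e_q(\hat s_q)\ge N_{\rm s}/\eta_0$. Put $\hat r_u=U_{u,\hat s_k,y_u}$ for $u$ in block $k$.
\item[D2.] Let $\hat c$ be the smallest $c$ with $G_k(c)=\hat s_{k+1}$ and
\begin{equation}
\label{eq:desc}
\prod_{u\in\text{block }k}\frac{[m(\hat r_u,\xi_{u,c,y_u})]_\eps}{f_\eps(\hat r_u)}\ge\frac{N_{\rm c}}{N_{\rm s}\eta_0}.
\end{equation}
\item[D3.] Claim $(j,i)$ if $\xi_{i,\hat c,Y_t}\le\pi(\hat r_i)$.
\end{enumerate}
It outputs $0$ if no candidate is active or if a step fails.

\subsection{Type I Error and Power}

\begin{proposition}
\label{prop:valid}
Under Assumption~\ref{ass:prf}, the watermark and detector are valid at level $\alpha_0+3\eta_0$, for all $b$, $L$, $K$ and $M$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:valid}.
\end{IEEEproof}

\begin{proposition}
\label{prop:power}
Under Assumptions~\ref{ass:prf} and~\ref{ass:F}, fix a sufficiently large $b$. In the regime \eqref{eq:regime}, the power is at least $P_0-4\eta_0/(1-\eps)-o(1)$, uniformly over mixed documents and their spans.
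\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:power}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
If $P>T(\alpha)$, take $P_0$ slightly below $P$. Otherwise, take $P_0$ slightly above $T(\alpha)$. By continuity of $C$, we can arrange that $T(\alpha)<P_0<1$, $P_0\ge P-\eta/2$ and $R<C(\alpha,P_0)$. Next take $\eta_0<(1-\eps)\eta/16$ so small that $\alpha_0=\alpha-3\eta_0$ is positive and $R<C(\alpha_0,P_0)$. Lemma~\ref{lem:fresh} gives (i), and Propositions~\ref{prop:valid} and~\ref{prop:power} give (ii) and (iii).
\end{IEEEproof}

\subsection{Computational Complexity}

Generation needs one model call and $O(N_{\rm c})$ additional keyed values per token. Detection needs $O(n(KMN_{\rm s}+bN_{\rm c}))$ keyed values. The factors $N_{\rm s}$ and $N_{\rm c}$ do not grow with $L$ or $K$, but they are exponential in $b$. The construction is meant to establish the limit, and we do not claim that it is practical.

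\section{Numerical Illustration}
\label{sec:num}

Consider $F(x)=x^4$, the example used in \cite{zhou} to quantify the competition among modes. Here $I_0=\log4-3/4\approx0.636$ and $T(\alpha)=1-(1-\alpha)^4$. Table~\ref{tab:C} evaluates \eqref{eq:full}. A positive entry means that power approaching one is attainable at every smaller rate. A negative entry means that it is unattainable even with one mode, on the flat generator with a large vocabulary. These are asymptotic values, not simulations.

\begin{table}[!t]
\centering
\caption{Capacity $C(\alpha,1)$ in Nats per Token for $F(x)=x^4$}
\label{tab:C}
\begin{tabular}{ccccc}
\hline
$\alpha$ & Oracle power & $\eps=0.02$ & $\eps=0.05$ & $\eps=0.10$\\
\hline
$0.05$ & $0.185$ & $0.486$ & $0.305$ & $0.043$\\
$10^{-3}$ & $0.004$ & $0.400$ & $0.093$ & $<0$\\
$10^{-9}$ & $4\times10^{-9}$ & $0.124$ & $<0$ & $<0$\\
\hline
\end{tabular}
\end{table}

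At $2\%$ substitution, for instance, almost every kept token can be attributed among $e^{0.12L}$ modes at level $10^{-9}$, although each token has only two bits of entropy.

\section{Conclusion}
\label{sec:conc}

We have shown that token-level attribution under random substitutions is governed by the inequality $R+\Gamma(\alpha,P)<I_\eps$. Gumbel-max sampling attains this bound once its seeds describe the preceding text. On random-support generators with a large vocabulary, no fresh seeding rule does better, and on flat ones no token-by-token watermark does better. The power guarantee is asymptotic, needs $F$ and $\eps$ to be known, and does not cover insertions, deletions or adversarially placed substitutions. The limits under such edits remain open, as do those of watermarks that look ahead and of other samplers on generators that are not flat.

\appendices

\section{Proof of Proposition~\ref{prop:valid}}
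\label{app:valid}

We use Harris's inequality \cite{harris}: a bounded nondecreasing function and a bounded nonincreasing function of independent real variables have nonpositive covariance.

\emph{Conditioning.} Condition throughout on the randomness of the generator and the editor, on all texts, and on their pivots $r_u$. This fixes $Y$ and all NTP distributions. By Lemma~\ref{lem:fresh} and \eqref{eq:gumbel}, the remaining keyed values and the coins are still independent. For $w\ne X_u$, the value $\widehat U_{u,0,w}$ is uniform on $[0,r_u^{p_{u,w}/p_{u,X_u}}]$. The values $\widehat U_{u,\sigma,w}$ with $\sigma\ne0$, as well as $\xi$, $G$ and the coins, keep their original distributions.

Each $E_q$ averages over all seeds, so it is unchanged when $U$ is replaced by $\widehat U$. Hence the activity of every candidate is a nondecreasing function of $\widehat U$ alone.

\emph{Error events.} Fix $t$ and a candidate $(j,i)$, with $i$ in block $k$. We may assume that blocks $k$ and $k+1$ fit, since otherwise no claim $(j,i)$ is made. Define four events for this candidate.
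\begin{itemize}
\item $\mathcal B_1$ and $\mathcal B_2$: some seed $s\ne s_q$ has $e_q(s)\ge N_{\rm s}/\eta_0$, for $q=k$ and $q=k+1$, respectively.
\item $\mathcal B_3$: some $c\ne c_k$ with $G_k(c)=G_k(c_k)$ satisfies \eqref{eq:desc} with $\hat r_u=\widehat U_{u,0,y_u}$.
\item $\mathcal B_4$: $\xi_{i,c_k,Y_t}\le\pi(\widehat U_{i,0,Y_t})$.
\end{itemize}
If the claim $(j,i)$ is made and none of $\mathcal B_1,\mathcal B_2,\mathcal B_3$ occurs, then $\hat s_k=s_k$, $\hat s_{k+1}=s_{k+1}$ and $\hat c=c_k$. In that case $\mathcal B_4$ occurs.

The events $\mathcal B_1$ and $\mathcal B_2$ are nondecreasing in the values $\widehat U_{u,\sigma,y_u}$, $\sigma\ne0$, of their blocks. For each such $\sigma$, the product has mean one. Markov's inequality and a union bound give
\begin{equation}
\label{eq:B12}
\Pr(\mathcal B_1)\le\eta_0,\qquad\Pr(\mathcal B_2)\le\eta_0 .
\end{equation}
Given $\widehat U$, the product in \eqref{eq:desc} has mean one for each fixed $c$, and $G_k$ is independent of $(c_k,\xi)$. Therefore
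\begin{equation}
\label{eq:B3}
\Pr(\mathcal B_3\mid\widehat U)\le N_{\rm c}\cdot\frac1{N_{\rm s}}\cdot\frac{N_{\rm s}\eta_0}{N_{\rm c}}=\eta_0 .
\end{equation}

Now suppose that $Y_t\ne X^j_i$. The choice of $c_k$ does not involve the values $\xi_{i,\cdot,Y_t}$, so
\[
\Pr(\mathcal B_4\mid\widehat U)=\pi(\widehat U_{i,0,Y_t}).
\]
This is nondecreasing in $\widehat U_{i,0,Y_t}$, which is stochastically no larger than a uniform variable. By Lemma~\ref{lem:marks}, its mean is at most $\alpha_0$.

\emph{Selection.} Let $\mathcal S_{j,i}$ be the event that $(j,i)$ is selected. Condition further on all of $\widehat U$ outside blocks $k$ and $k+1$ of mode $j$. This does not affect the bounds above, and it determines whether $(j,i)$ is active. If it is, then $\mathcal S_{j,i}$ says that no candidate of higher priority is active. So $\mathcal S_{j,i}$ is nonincreasing in the remaining entries of $\widehat U$.

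Apply Harris's inequality to $\mathcal B_1$, $\mathcal B_2$ and $\pi(\widehat U_{i,0,Y_t})$, use \eqref{eq:B3} for $\mathcal B_3$, and average over the extra conditioning. We obtain
\[
\Pr(\delta_t=(j,i))\le(\alpha_0+3\eta_0)\Pr(\mathcal S_{j,i})
\]
whenever $Y_t\ne X^j_i$. The events $\mathcal S_{j,i}$ are disjoint, so summing over these candidates proves the proposition.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:power}}
\label{app:power}

Fix a span of mode $j$ and use its true alignment. Let $\nu_u$ indicate that token $u$ is kept, and let $\tilde r_u=\widehat U_{u,0,y_u}$. For continuous $\phi$ on $[0,1]$, sums over $b'$ consecutive positions of the span satisfy
\begin{equation}
\label{eq:lln}
\begin{aligned}
\frac1{b'}\sum_u\nu_u\phi(r_u)&\to(1-\eps)\int_0^1\phi f,\\
\frac1{b'}\sum_u(1-\nu_u)\phi(\tilde r_u)&\to\eps\int_0^1\phi
\end{aligned}
\end{equation}
in probability as $b'\to\infty$, uniformly in the location. The first limit follows from Assumption~\ref{ass:F} and the independence of the $\nu_u$. For the second, a replacement is chosen without the vector $\widehat U_{u,0,\cdot}$. Its pivot is therefore uniform given the past, and the centered terms are bounded martingale differences. In particular,
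\begin{equation}
\label{eq:llnI}
\frac1{b'}\sum_u\log f_\eps(\tilde r_u)\to I_\eps=\Gamma+R+6\gamma .
\end{equation}

\emph{Step 1: the description.} Let blocks $k$ and $k+1$ lie in the span. In Steps 1 and 2, limits are taken as $b\to\infty$ and are uniform in $k$.

Condition on $\widehat U$, the texts and the edits. With respect to counting measure times the uniform law, the pair $(c_k,\xi)$ has density $W_c/\sum_{c'}W_{c'}$. Let $\Pr^*$ be the law with density $W_c/N_{\rm c}$. Under $\Pr^*$, the index $c_k$ is uniform. Given $c_k$, the entries of $\xi$ are independent, $\xi_{u,c_k,X_u}$ has density $\rho(r_u,\cdot)$ for $u$ in block $k$, and all other entries are uniform.

The $L^1$ distance between the two laws is $\E|\overline W-1|$, where $\overline W$ is the average of the independent mean-one variables $W_c$. Truncating each $W_c$ at $e^{b(R_{\rm c}+\gamma)}$ and bounding the variance of the truncated average gives
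\begin{equation}
\label{eq:cover}
\E|\overline W-1|\le2\,{\Pr}^*\bigl(\log W_{c_k}>b(R_{\rm c}+\gamma)\bigr)+e^{-b\gamma/2}.
\end{equation}
Under $\Pr^*$, $\log W_{c_k}$ is a sum of independent bounded terms with means $\phi_1(r_u)$, where $\phi_1(r)=\int\rho\log\rho\,d\xi$. The function $\phi_1$ is continuous, and $\int\phi_1f=R_{\rm c}$. By Assumption~\ref{ass:F} and Chebyshev's inequality, the expectation of \eqref{eq:cover} tends to zero. We may therefore analyze $(c_k,\xi)$ under $\Pr^*$.

Let $z(r,\xi)=\log\bigl([m(r,\xi)]_\eps/f_\eps(r)\bigr)$, and define the continuous functions
\[
\phi_2(r)=\int_0^1\rho z\,d\xi,\qquad\phi_3(r)=\int_0^1z\,d\xi .
\]
For fixed $r$, both $\rho$ and $z$ are nondecreasing functions of $m$, so $\phi_2\ge\phi_3$. Take $c=c_k$ and $\hat r_u=\tilde r_u$ in \eqref{eq:desc}. The logarithm of the product is a sum of independent bounded terms. The term at $u$ has mean $\phi_2(\tilde r_u)$ if $y_u=X_u$, and $\phi_3(\tilde r_u)$ otherwise. Its mean is thus at least $\nu_u\phi_2(r_u)+(1-\nu_u)\phi_3(\tilde r_u)$. By \eqref{eq:lln}, the average of these lower bounds tends to
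\[
(1-\eps)\!\int\!\phi_2f+\eps\!\int\!\phi_3=\E\Bigl[[\Lambda]_\eps\log\frac{[\Lambda]_\eps}{f_\eps(r)}\Bigr]=R_{\rm d}.
\]
So the product exceeds $e^{b(R_{\rm d}-\gamma)}$ with probability tending to one. By \eqref{eq:sizes} and Lemma~\ref{lem:marks}, the threshold in \eqref{eq:desc} is at most $2e^{b(R_{\rm d}-2\gamma)}/\eta_0$. Hence $c_k$ passes.

\emph{Step 2: one block.} By \eqref{eq:llnI}, the true seeds of blocks $k$ and $k+1$ pass step D1 with probability tending to one. The bounds \eqref{eq:B12} and \eqref{eq:B3} hold for any candidate. Therefore D1 and D2, run with the true alignment, return $s_k$, $s_{k+1}$ and $c_k$ with probability at least $1-3\eta_0-o(1)$.

Under $\Pr^*$, a kept token satisfies $\xi_{u,c_k,X_u}\le\pi(r_u)$ with probability $\phi_4(r_u)$, where $\phi_4(r)=\int_0^{\pi(r)}\rho\,d\xi$. This function is continuous, and $\int\phi_4f=P_0$ by Lemma~\ref{lem:marks}. By \eqref{eq:lln}, for all large $b$, the expected number of kept tokens of block $k$ that pass D1--D3 with the true alignment is at least
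\begin{equation}
\label{eq:count}
b\bigl[(1-\eps)P_0-4\eta_0\bigr].
\end{equation}
Fix such a $b$, large enough that also $\log N_{\rm s}\le b(\Gamma+4.5\gamma)$.

\emph{Step 3: selection.} Now let $L\to\infty$. Then $\ell/\log M\to\infty$ and $\ell=o(L)$. Call block $k$ \emph{interior} if blocks $k,\dots,k+\ell+2$ lie in the span. All but $o(L)$ positions of the span lie in interior blocks. Let $t$ be such a position, with true source $(j,i)$.

Since $E_q\ge e_q(s_q)/N_{\rm s}$, \eqref{eq:llnI} shows that, with probability tending to one, the logarithm of the product in \eqref{eq:local} is at least $\ell b(R+\gamma)\ge2\log M$. The span contains a run of $B$ blocks that includes $k$. For this run, the logarithm of the product in \eqref{eq:global} is likewise at least $Bb(R+\gamma)-O(1)$, which exceeds $\log(KM^3)$. So the true candidate is active with probability $1-o(1)$.

A candidate of higher priority is of one of three kinds.
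\begin{enumerate}
\item Its mode differs from $j$ and has no span within distance less than $L$ of $t$. The tokens in \eqref{eq:global} are then independent of its key, so each product has mean at most one. There are at most $KM$ such candidates, with at most $M$ runs each. One of them is active with probability at most $1/M$.
\item Its mode differs from $j$ and has a span within that distance. There are at most two such modes, since spans have length at least $L$. The tokens in \eqref{eq:local} lie in the span of mode $j$ and are independent of the candidate's key. One of these candidates is active with probability at most $2M/M^2$.
\item It is $(j,i')$ with $i'>i$. The tokens in \eqref{eq:local} again lie in the span. The array $\widehat U_{u,\cdot,\cdot}$ is now evaluated at a token whose source position is smaller than $u$, and which is determined before this array is used. By successive conditioning, the product has mean at most one. One of these candidates is active with probability at most $M/M^2$.
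\end{enumerate}
Thus the true candidate is selected with probability $1-o(1)$, uniformly in $t$. Sum \eqref{eq:count} over the interior blocks, and divide by $1-\eps$ times the length of the span.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}

Let $\mathcal F_t=\sigma(\Theta,J,X_{<t})$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and all $Y_u$ with $u\ne t$. Any randomness of the detector is included in $\Theta$. Define two functions on $\mathcal V$, each with mean one:
\[
\lambda_t(w)=V\Pr(X_t=w\mid\mathcal F_t),\quad\Lambda_t(w)=V\Pr(X_t=w\mid\mathcal G_t).
\]
For any nonnegative function $\mu$ on $\mathcal V$ with mean one,
\begin{equation}
\label{eq:sets}
h_\mu(a)=\max_{A\subseteq\mathcal V}\frac1V\sum_{w\in A}(\mu(w)-a).
\end{equation}
The first step is to show that $\lambda_t$ is essentially no more informative than a pivot.

\begin{lemma}
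\label{lem:cap}
In cases (a) and (b), $\lambda_t\le D$ and
\[
\E\sup_{a\ge0}\bigl(h_{\lambda_t}(a)-h(a)\bigr)_+\le\epsilon_V,
\]
where $\epsilon_V$ depends only on $V$ and $D$ and tends to zero as $V\to\infty$.
\end{lemma}
\begin{IEEEproof}
The support of $\mathbf p_t$ is independent of $\mathcal F_t$, contains $X_t$, and contains a given token with probability at most $D/V$. Hence $\lambda_t\le D$. Below we replace at most $D$ distinct random tokens by independent uniform ones, which changes probabilities by at most $D^2/V$.

In case (a), let $|A|=sV$. Then $\Pr(X_t\in A\mid\mathcal F_t)$ is at most the probability that the support meets $A$, which is at most
\[
\E[1-(1-s)^d]+D^2/V=T(s)+D^2/V.
\]
By \eqref{eq:dual} and \eqref{eq:sets}, $h_{\lambda_t}\le h+D^2/V$.

In case (b), let $U$ be the vector used at time $t$. Let $\Delta$ be the sup distance between the empirical distribution function of its entries and the uniform one. Put $\lambda^U(w)=V\Pr(X_t=w\mid U,\mathcal F_t)$. The token $w$ receives the probability $\theta_l$ with chance $1/V$. It then wins if and only if, for each $l'\ne l$, the token with probability $\theta_{l'}$ has a value below $U_w^{\theta_{l'}/\theta_l}$. The product of these bounds is $U_w^{1/\theta_l-1}$, so \eqref{eq:rs} gives
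\[
|\lambda^U(w)-f(U_w)|\le D^3/V+D^2\Delta .
\]
The function $(f-a)_+$ is monotone with values in $[0,D]$. Its average over the entries of $U$ is thus within $D\Delta$ of $h(a)$. Hence $h_{\lambda^U}\le h+D^3/V+2D^2\Delta$. Finally, $\lambda_t=\E[\lambda^U\mid\mathcal F_t]$, the map $\mu\mapsto h_\mu(a)$ is convex, and $\E\Delta\to0$ by the Glivenko--Cantelli theorem.
\end{IEEEproof}

By continuity, choose $\eta>0$ with $\alpha+\eta<1$, $\eta<P$ and $R>C(\alpha+\eta,P-\eta)$. Rename these two arguments $\alpha$ and $P$. Fix $V$, and suppose that $\alpha_L\le\alpha$ and $P_L\ge P$ along a subsequence. We show that this is impossible when $V$ is large. All limits below are taken along the subsequence.

\emph{Step 1: an exact identity.} Let $Q(y\mid w)=(1-\eps)\I\{y=w\}+\eps/V$ be the substitution channel. Define $\iota=\log\bigl(V^L\Pr(Y\mid\Theta,J)\bigr)$, evaluated at the observed $Y$. Given $X_t$, the token $Y_t$ is independent of $\mathcal G_t$. Thus $\Pr(Y_t=y\mid\mathcal G_t)=[\Lambda_t(y)]_\eps/V$, and
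\[
\Pr(X_t=w\mid\mathcal G_t,Y_t)=\frac{\Lambda_t(w)\,Q(Y_t\mid w)}{[\Lambda_t(Y_t)]_\eps}.
\]
At $w=X_t$, the product of these expressions over $t$ is $\Pr(X\mid Y,\Theta,J)$. Dividing $\Pr(X,Y\mid\Theta,J)=\prod_t\lambda_t(X_t)Q(Y_t\mid X_t)/V$ by it gives
\begin{equation}
\label{eq:identity}
\iota=\sum_{t=1}^L\Bigl(\log\lambda_t(X_t)-\log\frac{\Lambda_t(X_t)}{[\Lambda_t(Y_t)]_\eps}\Bigr).
\end{equation}

\emph{Step 2: restricting to identifiable documents.} Fix $\zeta>0$ and define the weight
\[
\omega=\min\Bigl\{1,\frac{(\iota/L-R+3\zeta)_+}{\zeta}\Bigr\}.
\]
If $\omega<1$, then $\Pr(Y\mid\Theta,J)<e^{(R-2\zeta)L}V^{-L}$. For given $\Theta$, each document receives only one label at position $t$. Summing over documents and modes gives, for large $L$,
\begin{equation}
\label{eq:small}
\Pr(\delta_t=J,\ \omega<1)\le e^{(R-2\zeta)L}/K\le e^{-\zeta L}.
\end{equation}
It follows that $\E\omega\ge(1-\eps)P/2$ for large $L$. For random variables $Z_1,\dots,Z_L$, write
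\[
\langle Z_t\rangle=\frac1{L\,\E\omega}\sum_{t=1}^L\E[\omega Z_t].
\]

The channel $Q$ takes values in $[\eps/V,1]$, so changing one token of $Y$ changes $\iota$ by at most $\log(V/\eps)$. Let $\omega_t$ be the weight computed with $Y_t$ set to a fixed token. It is $\mathcal G_t$-measurable, and $|\omega-\omega_t|=O(1/L)$ uniformly. For variables $Z_t$ with uniformly bounded second moments, we get two rules.
\begin{itemize}
\item[(R1)] If $Z_t$ is $\mathcal F_{t+1}$-measurable, then $\langle Z_t\rangle=\langle\E[Z_t\mid\mathcal F_t]\rangle+o(1)$. Indeed, the sum of the martingale differences has $L^2$ norm $O(\sqrt L)$.
\item[(R2)] In all cases, $\langle Z_t\rangle=\langle\E[Z_t\mid\mathcal G_t]\rangle+o(1)$. Indeed, $\omega$ may be replaced by $\omega_t$ on both sides.
\end{itemize}

\emph{Step 3: the information budget.} The logarithms in \eqref{eq:identity} have uniformly bounded second moments, because $z\log^2z$ is bounded on $(0,V]$ and $\eps\le[\Lambda_t]_\eps\le V$. Moreover, $\iota>(R-3\zeta)L$ wherever $\omega>0$. Applying (R1) to the first term of \eqref{eq:identity} and (R2) to the second gives
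\[
R-3\zeta\le\langle\Psi_0(\lambda_t)\rangle-\langle\Psi_0(\Lambda_t)-\Psi_\eps(\Lambda_t)\rangle+o(1).
\]
Put $\bar h_0(a)=\langle h_{\lambda_t}(a)\rangle$ and $\bar h_1(a)=\langle h_{\Lambda_t}(a)\rangle$. By Lemma~\ref{lem:rep} and \eqref{eq:beta},
\begin{equation}
\label{eq:budget}
\begin{aligned}
R-3\zeta\le{}&\int_0^\infty\bigl[\bar h_0(a)-(1-a)_+\bigr]\frac{(1-\eps)^2}{[a]_\eps}\,da\\
&-\int_0^\infty\bigl[\bar h_1(a)-\bar h_0(a)\bigr]\beta_\eps(a)\,da+o(1).
\end{aligned}
\end{equation}

\emph{Step 4: three comparisons.} Let $\epsilon_V'=2\epsilon_V/((1-\eps)P)$. By Lemma~\ref{lem:cap}, for large $L$,
\begin{equation}
\label{eq:c1}
\bar h_0\le h+\epsilon_V',\qquad\bar h_0(a)=0\ \text{ for }a\ge D .
\end{equation}

Fix $a>0$. For any $\mathcal G_t$-measurable sets $A_t\subseteq\mathcal V$, \eqref{eq:sets} and (R2) give
\begin{equation}
\label{eq:test}
\bar h_1(a)\ge\bigl\langle\I\{X_t\in A_t\}-a|A_t|/V\bigr\rangle-o(1).
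\end{equation}
First take $A_t=\{w:\lambda_t(w)>a\}$. The conditional mean of the bracketed variable given $\mathcal F_t$ is then $h_{\lambda_t}(a)$, so (R1) gives
\begin{equation}
\label{eq:c2}
\bar h_1(a)\ge\bar h_0(a)-o(1).
\end{equation}

Next, let $A_t$ be the set of tokens that would receive the label $J$ if placed at position $t$ of $Y$. The replacement decision and the replacement token at $t$ are independent of $(\mathcal G_t,X_t)$. Hence
\[
\E[\omega|A_t|/V]\le\E|A_t|/V=\Pr(\delta_t=J\mid t\text{ replaced}).
\]
By the same independence and \eqref{eq:small}, uniformly in $t$,
\begin{align*}
\E[\omega\,\I\{X_t\in A_t\}]&=\E[\omega_t\,\I\{\delta_t=J\}\mid t\text{ kept}]+O(1/L)\\
&\ge\Pr(\delta_t=J\mid t\text{ kept})-o(1).
\end{align*}
So \eqref{eq:test} gives $\bar h_1(a)\ge(P-a\alpha)/\E\omega-o(1)$. Since $\E\omega\le1$ and $\bar h_1\ge0$,
\begin{equation}
\label{eq:c3}
\bar h_1(a)\ge(P-a\alpha)_+-o(1).
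\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:c1}, the first integral in \eqref{eq:budget} is at most $I_\eps+D\epsilon_V'/\eps$. By \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3}, for each $a>0$,
\[
\liminf_L\bigl[\bar h_1(a)-\bar h_0(a)\bigr]\ge\bigl(P-a\alpha-h(a)-\epsilon_V'\bigr)_+ .
\]
By Lemma~\ref{lem:rep} and \eqref{eq:c1}, the difference is also at least $-\min\{a,1\}\,\I\{a\le D\}$, which is integrable against $\beta_\eps$. Apply Fatou's lemma in \eqref{eq:budget}, and then let $\zeta\to0$. This gives
\[
R\le I_\eps+\frac{D\epsilon_V'}{\eps}-\int_0^\infty\bigl(P-a\alpha-h(a)-\epsilon_V'\bigr)_+\beta_\eps(a)\,da .
\]
The right side does not depend on the watermark or the detector, and it tends to $C(\alpha,P)<R$ as $V\to\infty$. This is a contradiction for all $V\ge V_0$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{kirchenbauer} J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, and T. Goldstein, ``A watermark for large language models,'' in \emph{Proc. ICML}, 2023.
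\bibitem{aaronson} S. Aaronson, ``Watermarking of large language models,'' talk at the Simons Institute, 2023.
\bibitem{kuditipudi} R. Kuditipudi, J. Thickstun, T. Hashimoto, and P. Liang, ``Robust distortion-free watermarks for language models,'' \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem{li2025} X. Li, F. Ruan, H. Wang, Q. Long, and W. J. Su, ``A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules,'' \emph{Ann. Statist.}, vol. 53, no. 1, 2025.
\bibitem{zhou} R. Zhou, L. Zhao, C. Shen, and W. Pu, ``Token-level attribution of multi-mode LLM watermarks: Optimal rule and belief weighting,'' arXiv:2610.23601, 2026.
\bibitem{blanchet} J. H. Blanchet, T. T. Cai, X. Li, H. Liu, Q. Long, and W. J. Su, ``Optimal watermark localization in mixed-source large language model texts,'' arXiv:2608.14906, 2026.
\bibitem{forensics} X. Li, Z. Gao, X. Feng, J. Jiang, Y. Sui, and J. Hu, ``Watermark forensics for generative models: An information-theoretic perspective,'' arXiv:2607.13003, 2026.
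\bibitem{arcmark} A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar, and F. P. Calmon, ``ArcMark: Distortion-free multi-byte LLM watermark via optimal transport,'' arXiv:2602.07235, 2026.
\bibitem{guo} S. Guo, T. Kann, T. Baluta, and M. R. Bloch, ``Covert multi-bit LLM watermarking: An information theory and coding approach,'' arXiv:2605.16709, 2026.
\bibitem{certmark} P. Batorski, P. Spurek, and P. Swoboda, ``CertMark: Distortion-free multi-bit watermarking with certified decoding,'' arXiv:2609.33332, 2026.
\bibitem{xie} L. Xie, M. Siddeek, M. Seif, A. J. Goldsmith, and M. Wang, ``Detecting post-generation edits to watermarked LLM outputs via combinatorial watermarking,'' arXiv:2510.01637, 2025.
\bibitem{deng} Z. Deng \emph{et al.}, ``Anchor-ECC: Local integrity checking for watermarked LLM outputs via error-correcting codes,'' arXiv:2609.38722, 2026.
\bibitem{fairoze} J. Fairoze \emph{et al.}, ``Publicly-detectable watermarking for language models,'' arXiv:2310.18491, 2023.
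\bibitem{lin} H. Lin, K. Shahabi, and M. J. Song, ``Unforgeable watermarks for language models via robust signatures,'' arXiv:2602.15323, 2026.
\bibitem{ckm} C. Choudhuri, Y.-H. Kim, and U. Mitra, ``Causal state communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 6, 2013.
\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, no. 1, 1976.
\bibitem{girod} Y.-C. Lin, D. Varodayan, and B. Girod, ``Image authentication using distributed source coding,'' \emph{IEEE Trans. Image Process.}, vol. 21, no. 1, 2012.
\bibitem{song} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 4, 2016.
\bibitem{area} C. M\'easson, A. Montanari, T. J. Richardson, and R. Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 11, 2009.
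\bibitem{tyagi} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 2, 2020.
\bibitem{liese} F. Liese and I. Vajda, ``On divergences and informations in statistics and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 10, 2006.
\bibitem{harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, 1960.
\end{thebibliography}
\end{document}
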